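# Why one piece of decision boundary is enough for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process with an analytic kernel is determined by its values on any small ball. We ask whether it is determined by its signs there, which are all that a noiseless classifier observes. For the Gaussian kernel the answer is no in dimension one and yes in every higher dimension: if both classes occur in the ball, the posterior almost surely collapses to a single function on $\mathbb{R}^d$. Unlike in regression, analyticity is not the dividing line. For spectral densities comparable to $(1+|\omega|)^\gamma e^{-\rho|\omega|}$, all of which give analytic kernels, the posterior collapses if $\gamma>-(d+1)/2$. If $\gamma<-(d+1)/2$, the label at every point away from the ball stays uncertain. The main step towards collapse is to prove that the complex zero set of the process is connected.

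## 1. Introduction

Karvonen and Oates (2026) advise against defaulting to the Gaussian kernel
$$
k(x,x')=\exp\Big(-\frac{|x-x'|^2}{2\ell^2}\Big). \tag{1.1}
$$
One of their reasons is that function values observed on a small region drive the conditional variance to zero everywhere. They trace this to analyticity and prove the same for all stationary kernels with exponentially decaying spectral density.

These kernels are also used for classification, where one sees only the sign of the latent function. The identity theorem then says very little. Signs on a ball reveal a piece of the decision boundary, and they do not change when the latent function is multiplied by an analytic function that is positive on the ball. Such a factor can reverse the label at any distant point. One might therefore expect a classifier to stay uncertain away from its data. Does it?

### 1.1 Contributions

**The Gaussian kernel collapses.** Let $d\ge2$ and let the labels come from a draw from the prior. Almost surely, an arbitrarily small piece of the decision boundary determines the whole latent function (Theorem 3.1). The variance, however, decays at most at a polylogarithmic rate (Proposition 3.2).

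**Some analytic kernels do not.** Theorems 4.1 and 4.3 locate a sharp threshold inside the analytic class. The table records whether dense data on a ball determine the process. In the last column both classes are assumed to occur.

| Kernel | Values | Labels, $d=1$ | Labels, $d\ge2$ |
|---|---|---|---|
| Matérn, Gevrey | no | no | no |
| Exponential spectrum, $\gamma<-(d+1)/2$ | yes | no | no |
| Exponential spectrum, $\gamma>-(d+1)/2$ | yes | no | yes |
| Gaussian | yes | no | yes |

The column on values is classical. The third row includes the inverse multiquadrics.

### 1.2 Recovery from signs in the literature

The closest results are in signal processing. Curtis, Oppenheim and Lim (1985) and Curtis, Shitz and Oppenheim (1987) showed that bivariate band-limited signals are determined up to scale by their zero crossings, provided that they are irreducible. We borrow the idea of passing through the complex zero set. Here irreducibility has to be proved, for functions that are not band-limited and need not be entire.

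The process with kernel (1.1) is known in probability as the Bargmann–Fock field. Analytic continuation of its values is a recognised obstacle in the study of its nodal sets (Beffara and Gayet, 2017; Severo, 2022). We know of no earlier proof that its local signs determine it, and of no earlier threshold among analytic kernels.

Several ideas in the proofs have precedents.

- Obtaining connectedness from a gradient flow is the Morse-theoretic proof of the Lefschetz theorem (Bott, 1959). Broughton (1988) studied polynomial hypersurfaces under a condition on the gradient at infinity.
- Nazarov, Sodin and Volberg (2007) controlled long gradient curves of a Gaussian entire function of one variable.
- Lemma 5.5 is in the spirit of Lyons and Zhai (2018).
- Lemma 5.7 is a relative, in several variables, of the results of Taylor and Williams (1971) on zeros of Hölder continuous holomorphic functions. Its weighted estimate uses the method of Delin (1998) and Berndtsson and Charpentier (2000).

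### 1.3 What remains?

We do not settle the single value $\gamma=-(d+1)/2$ for $d\ge2$, and we give no upper bound to match Proposition 3.2. Our results hold for almost every draw from the prior. They do not address a prescribed boundary such as a hyperplane.

## 2. Gaussian process classification

### 2.1 Kernels and priors

Let $F$ be a continuous centred Gaussian process on $\mathbb{R}^d$ with kernel
$$
k(x,x')=\Phi(x-x'),\qquad \Phi(x)=\int e^{i\omega\cdot x}S(\omega)\,d\omega .
$$
We assume that $S$ is even and that
$$
S(\omega)\asymp(1+|\omega|)^{\gamma}\exp(-\rho|\omega|^{\eta}),\qquad \rho>0,\quad 0\le\eta\le2, \tag{2.1}
$$
with $\gamma<-d$ if $\eta=0$. The symbol $\asymp$ means that the ratio lies between two positive constants. This family contains:

- Matérn kernels, with $\eta=0$;
- Gevrey kernels, with $0<\eta<1$;
- inverse multiquadrics $(1+|x|^2/\ell^2)^{-\beta/2}$ for $\beta>d$, with $\eta=1$ and $\gamma=(\beta-d-1)/2$;
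- the Gaussian kernel, with $\eta=2$.

If $\eta\ge1$, then $F$ extends holomorphically to the tube
$$
\Omega=\{z=x+iy\in\mathbb{C}^d:|y|<r_0\},
$$
where $r_0=\rho/2$ if $\eta=1$ and $r_0=\infty$ if $\eta>1$ (see Section 5.1). We write
$$
K(y)=\mathbb{E}|F(x+iy)|^2=\int e^{-2\omega\cdot y}S(\omega)\,d\omega,\qquad Z=\{z\in\Omega:F(z)=0\}.
$$

### 2.2 Conditioning on labels

Let $B\subset\mathbb{R}^d$ be an open ball and $(x_i)_{i\ge1}\subset B$ a dense sequence of distinct inputs. The data $\mathcal D_n$ consist of the labels $s_i=\operatorname{sign}F(x_i)$ for $i\le n$. The class probability and the conditional variance are
$$
p(x\mid\mathcal D_n)=\mathbb{P}[F(x)>0\mid\mathcal D_n],\qquad \mathbb{V}(x\mid\mathcal D_n)=\operatorname{Var}[F(x)\mid\mathcal D_n].
$$
By martingale convergence, they tend almost surely to their counterparts given the whole label sequence $\mathcal D_\infty$.

Let $\mathcal E$ be the event that both labels occur in $\mathcal D_\infty$. It has positive probability. Off $\mathcal E$ the posterior is the prior conditioned on an event of positive probability, so it cannot collapse.

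## 3. What labels tell the Gaussian kernel

**Theorem 3.1 (Collapse for $d\ge2$).** *Let $d\ge2$ and let $k$ be the Gaussian kernel. Almost surely on $\mathcal E$, the conditional law of $F$ given $\mathcal D_\infty$ is the point mass at $F$. In particular, for every $x\in\mathbb{R}^d$, almost surely on $\mathcal E$,*
$$
\mathbb{V}(x\mid\mathcal D_n)\to0\qquad\text{and}\qquad p(x\mid\mathcal D_n)\to\mathbf 1\{F(x)>0\}.
$$

*Proof.* Take $\eta=2$ in Theorem 4.1. ∎

Even the amplitude of $F$ is recovered, although $F$ and $2F$ have the same labels. This is possible because their laws are mutually singular.

The theorem implies extreme overconfidence under misspecification. If the true classes follow a draw from the prior on $B$ but differ from it at $x$, then on $\mathcal E$ the probability assigned to the correct class at $x$ tends to zero.

In interpolation the variance decays factorially (Karvonen and Oates, 2026, Thms. 3.1 and 3.2). With labels it decays far more slowly.

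**Proposition 3.2 (Collapse is slow).** *Let $k$ be the Gaussian kernel and $x\in\mathbb{R}^d$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
$$
\mathbb{P}\bigg[\mathbb{V}(x\mid\mathcal D_n)\ge c\Big(\frac{\log\log n}{\log n}\Big)^{d}\bigg]\ge1-\varepsilon .
$$

*Proof.* See Section 5.2. ∎

**Remark 3.3.** Noisy labels make the question easy. Suppose that, given $F$, the labels are independent and $\mathbb{P}[s_i=1\mid F]=\Psi(F(x_i))$, with $\Psi$ continuous and strictly increasing. Averaging labels along inputs that converge to $x\in B$ recovers $F(x)$. Every analytic kernel then collapses in every dimension. By Theorem 4.3, noisy labels can thus determine a process that exact labels do not.

## 4. Analyticity is not enough

### 4.1 Kernels that collapse

**Theorem 4.1.** *Let $d\ge2$. Suppose that (2.1) holds with $\eta>1$, or with $\eta=1$ and $\gamma>-(d+1)/2$. Then the conclusions of Theorem 3.1 hold.*

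The reason is that all the components of the real decision boundary lie on one connected complex hypersurface.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, $Z$ is almost surely a connected complex manifold.*

*Proof of Theorems 4.1 and 4.2.* See Section 5.3. We construct a gradient flow that carries all of $\Omega$, apart from a set of real codimension $d$, to $Z$. ∎

### 4.2 Kernels that do not

**Theorem 4.3.** *Assume (2.1) and one of the following:*

1. *$\eta<1$;*
2. *$d=1$;*
3. *$\eta=1$ and $\gamma<-(d+1)/2$.*

*Then for every $x\notin\overline B$, almost surely,*
$$
0<p(x\mid\mathcal D_\infty)<1\qquad\text{and}\qquad\mathbb{V}(x\mid\mathcal D_\infty)>0 .
$$

*Proof.* See Section 5.4. For the third case we construct an element of the reproducing kernel Hilbert space that vanishes to high order on $Z$. ∎

For $\eta=1$, the threshold separates kernels for which $K(y)$ blows up at the edge of the tube from those for which it stays bounded. Both kinds exist in closed form.

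**Example 4.4.** Let $d=2$. The inverse multiquadric $t(t^2+|x|^2)^{-3/2}$ has spectral density $e^{-t|\omega|}/(2\pi)$, so it collapses for every $t>0$. Averaging it against the triangular density on $1\le t\le3$ gives
$$
\Phi(x)=\log\frac{\big(2+\sqrt{4+|x|^2}\big)^2}{\big(1+\sqrt{1+|x|^2}\big)\big(3+\sqrt{9+|x|^2}\big)},\qquad S(\omega)=\frac{e^{-|\omega|}(1-e^{-|\omega|})^2}{2\pi|\omega|^2}.
$$
Here $\gamma=-2<-3/2$. This analytic kernel learns everything from local values, but local labels never make it certain of a distant label.

## 5. Proofs

Positive constants $c,C$ may change from line to line. The product $z\cdot w$ is bilinear and $\nabla$ is the complex gradient. When $\eta\ge1$ we rescale the inputs so that $\rho=2$. We set $L=\gamma+(d+1)/2$.

### 5.1 The reproducing kernel Hilbert space and the complex extension

The reproducing kernel Hilbert space $H$ consists of the real continuous $f\in L^2$ with $\int|\hat f|^2/S<\infty$. Equivalently, $f(x)=\int e^{i\omega\cdot x}g(\omega)S(\omega)\,d\omega$ with $\|f\|_H=\|g\|_{L^2(S)}<\infty$. By the Cameron–Martin theorem, $F+f$ and $F$ have equivalent laws for $f\in H$.

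Let $\eta\ge1$. The integral extends $f$ holomorphically to $\Omega$, and
$$
|f(z)|\le\|f\|_HK(y)^{1/2}. \tag{5.1}
$$
An orthonormal basis of $H$ satisfies $\sum_j|f_j(z)|^2=K(y)$. The expansion of $F$ in this basis therefore converges locally uniformly in $\Omega$, almost surely. The extension satisfies $F(\bar z)=\overline{F(z)}$ and $\mathbb{E}F(z)F(z')=\Phi(z-z')$. We shall use the elementary estimate
$$
\int_{|\theta|=1}e^{-2s\theta\cdot y}\,d\theta\asymp(1+s|y|)^{-(d-1)/2}e^{2s|y|},\qquad s\ge0. \tag{5.2}
$$

Define $G(z)=e^{z\cdot z/8}F(z)$. Its zero set is also $Z$.

**Lemma 5.1.** *Let $\eta\ge1$. Almost surely, $\nabla F\neq0$ on $Z$ and the Hessian of $G$ is invertible wherever $\nabla G=0$.*

*Proof.* The functions $(a_0+a\cdot x)e^{-|x|^2/8}$ belong to $H$. By the Cameron–Martin and Fubini theorems, it suffices to fix a holomorphic $G$ and show that $G+a_0+a\cdot z$ has regular zeros and non-degenerate critical points for almost every $(a_0,a)\in\mathbb{R}^{1+d}$.

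The analytic set on which the Hessian is singular is a countable union of complex manifolds on each of which $\nabla G$ has constant rank less than $d$. Its image under $\nabla G$ thus lies in countably many complex manifolds of dimension less than $d$. Each of these meets $\mathbb{R}^d$ in a null set. Hence for almost every $a$ the critical points of $G+a\cdot z$ are non-degenerate, and so countable. Only countably many $a_0$ turn one of them into a zero. ∎

### 5.2 Proofs for Section 3

**Proof of Proposition 3.2.** We may take $x=0$ and $\ell=1$. Then
$$
F(t)=e^{-|t|^2/2}\sum_{\alpha}\frac{a_\alpha t^\alpha}{\sqrt{\alpha!}}
$$
with independent standard normal $a_\alpha$. Truncate the series at degree $m=\lceil5\log n/\log\log n\rceil$. On $B$ the remainder has variance at most $C^{m+1}/(m+1)!\le n^{-4}$ for large $n$. A remainder of variance $\tau^2$ changes the sign with probability $\arcsin(\tau)/\pi\le\tau$. The truncation therefore has the same first $n$ labels as $F$, except with probability at most $1/n$.

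Let $a\in\mathbb{R}^M$ collect the retained coefficients, so that $M\le(m+1)^d$, and let $\theta=a/|a|$. The labels of the truncation depend only on $\theta$. The norm $|a|$ is independent of $\theta$ and has density at most one, and $F(0)=|a|\theta_0$. For $0<u<1$,
$$
\mathbb{P}\big[|\theta_0|\le uM^{-1/2}\big]\le\mathbb{P}\big[|a_0|\le\sqrt u\big]+\mathbb{P}\big[|a|^2\ge M/u\big]\le\sqrt u+u .
$$
The conditional mean $\mu_n=\mathbb{E}[F(0)\mid\mathcal D_n]$ is a function of the labels, so
$$
\mathbb{P}\big[|F(0)-\mu_n|\le u^2M^{-1/2}\big]\le\sqrt u+3u+1/n .
$$
By the conditional Chebyshev inequality, $\mathbb{P}[\mathbb{V}(0\mid\mathcal D_n)\le u^4/(2M)]$ is at most twice this. Choose $u$ small. ∎

### 5.3 Proofs for Section 4.1

The assumptions of Theorem 4.1 are in force. We first define local coordinates in which $F$ has unit scale.

- If $\eta=1$, set $\delta=1-|y|^2$, $m_y=0$ and $A_y=(I/\delta+yy^{\mathsf T}/\delta^2)^{-1/2}$. The eigenvalues of $A_y$ are $\delta$ along $y$ and $\sqrt\delta$ across it.
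- If $\eta>1$, set $\delta=1$, $m_y=-(|y|/\eta)^{1/(\eta-1)}y/|y|$ and $A_y=(1+|y|^2)^{-(2-\eta)/(4\eta-4)}I$.

Let $R(z)=1+|z|+1/\delta$. Then $R(z)\to\infty$ exactly when $z$ leaves every compact subset of $\Omega$. Moreover, $\|A_y\|\le1$ and $\|A_y^{-1}\|\le R(z)^C$.

For a small fixed $r>0$, the *cell* of $z$ is $\{z+A_yw:|w|\le4r\}$. It lies in $\Omega$, and each of its points $z'=x'+iy'$ satisfies
$$
R(z')\asymp R(z),\qquad |A_{y'}^{\pm1}v|\asymp|A_y^{\pm1}v|\quad\text{for all }v. \tag{5.3}
$$
This is clear for $\eta>1$. For $\eta=1$ it follows from $|y'-y|\le4r\sqrt\delta$ and $|y\cdot(y'-y)|\le4r\delta$.

Let $\nu_y$ be the law of $\xi=A_y(\omega-m_y)$ when $\omega$ has density $e^{-2\omega\cdot y}S(\omega)/K(y)$.

**Lemma 5.2.** *If $r$ is small and $|y|$ is close enough to $r_0$, then $\int e^{8r|\xi|}\,d\nu_y\le C$, and $\nu_y$ has density at least $c$ on a ball of radius $1/2$ whose centre has norm at most one. Furthermore,*
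$$
K(y)\asymp\delta^{-L}\quad(\eta=1),\qquad \log K(y)=2(\eta-1)|m_y|^\eta+O(\log|m_y|)\quad(\eta>1). \tag{5.4}
$$

*Proof.* Let $\eta=1$. Since $L>0$, polar coordinates and (5.2) give $K(y)\asymp\delta^{-L}$. For small real $v$,
$$
\int e^{\xi\cdot v}\,d\nu_y=K(y-A_yv/2)/K(y)\le C,
$$
which yields the exponential moment. Choose coordinates with $y=-|y|e_1$. If $|\xi-e_1|\le1/2$, then $\omega=(\xi_1/\delta,\xi'/\sqrt\delta)$ satisfies $|\omega|\asymp1/\delta$ and
$$
|\omega|+\omega\cdot y\le(1-|y|)\omega_1+|\omega'|^2/(2\omega_1)\le C .
$$
The density at $\xi$ is therefore at least $c\,\delta^{L-\gamma-(d+1)/2}=c$.

Let $\eta>1$, and write $m=m_y$ and $v=\omega-m$. Then $-\omega\cdot y-|\omega|^\eta=(\eta-1)|m|^\eta-D$, where
$$
D=|\omega|^\eta-|m|^\eta-\eta|m|^{\eta-2}m\cdot v\asymp|v|^2(|m|+|v|)^{\eta-2}.
$$
For $|m|\ge2$ we have $|v|\asymp|m|^{1-\eta/2}|\xi|$, and hence
$$
c|\xi|^2(1+|\xi|)^{\eta-2}\le D\le C|\xi|^2 .
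$$
The ratio $(1+|\omega|)/(1+|m|)$ lies between $c(1+|\xi|)^{-2}$ and $C(1+|\xi|)$. For the lower bound, note that $|v|>|m|/2$ forces $|m|^{\eta/2}\le C|\xi|$. Thus $e^{-2\omega\cdot y}S(\omega)$, divided by $|m|^\gamma e^{2(\eta-1)|m|^\eta}$, lies between two fixed positive continuous functions of $\xi$ that decay faster than exponentially. All three claims follow. ∎

Define the rescaled process
$$
F_z(w)=K(y)^{-1/2}e^{-im_y\cdot A_yw}F(z+A_yw),\qquad|w|\le4r .
$$
There is $\theta>0$ such that, for $|y|$ close to $r_0$,
$$
|F_z(w)|+|\nabla F_z(w)|\le CR(z)^{-2\theta}\big(|G|+|A_y\nabla G|\big)(z+A_yw). \tag{5.5}
$$
Indeed, differentiation gives this inequality with the factor
$$
K(y)^{-1/2}\exp\big((|y|^2-|x|^2)/8+C(1+|z|+|m_y|)\big).
$$
By (5.4), the factor is at most $C\delta^{L/2}e^{-c|x|^2}$ if $\eta=1$, and at most $Ce^{-c|z|^2}$ if $1<\eta\le2$. For $\eta=2$ this uses $\log K(y)\sim|y|^2/2$.

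The exponent $\theta$ can be tiny, so we cannot rule out single points at which both $G$ and its gradient are small. We rule out many such points in one cell instead.

**Lemma 5.3.** *(a) For every $N$ there are $r_1<r_0$ and $C_N$ with the following property. If $|y|\ge r_1$ and $0<\varepsilon<1$, then with probability at least $1-C_N\varepsilon^N$ there are no points $w_1,\dots,w_N$ such that*
$$
|w_j|\le2r,\qquad|w_i-w_j|\ge\frac r{2N}\ \ (i\ne j),\qquad|F_z(w_j)|+|\nabla F_z(w_j)|\le\varepsilon. \tag{5.6}
$$

*(b) Let $r_2<r_0$. Almost surely, $|F(z)|+|\nabla F(z)|>e^{-|x|}$ whenever $|y|\le r_2$ and $|x|$ is large enough.*

*Proof.* (a) We have
$$
\mathbb{E}F_z(w)\overline{F_z(w')}=\int e^{i\xi\cdot(w-\overline{w'})}\,d\nu_y(\xi),\qquad|\mathbb{E}F_z(w)F_z(w')|\le \frac{Ce^{8r|m_y|}}{K(y)} .
$$
By Lemma 5.2 the variance of $F_z$ is bounded. Cauchy's estimates then show that the Lipschitz constant $\Lambda$ of $|F_z|+|\nabla F_z|$ on $\{|w|\le3r\}$ has moments of all orders, bounded uniformly in $z$.

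Let $\mathcal T$ be the compact set of $N$-tuples in this ball whose pairwise distances are at least $r/(4N)$. For a tuple in $\mathcal T$ let $J=(F_z(w_j),\nabla F_z(w_j))_{j\le N}$. The functions $e^{i\xi\cdot w_j}$ and $\xi_le^{i\xi\cdot w_j}$ are linearly independent on every ball. Lemma 5.2 and compactness give $\mathbb{E}|a\cdot J|^2\ge c_N$ for all complex unit vectors $a$. By (5.4) and Cauchy's estimates, $\mathbb{E}(a\cdot J)^2\to0$ uniformly as $|y|\to r_0$. Hence $\operatorname{Var}\operatorname{Re}(a\cdot J)\ge c_N/4$ for $|y|\ge r_1$, and $J$ has a uniformly bounded density on $\mathbb{C}^{N(d+1)}$.

Consider the tuples in $\mathcal T$ at all of whose points $|F_z|+|\nabla F_z|\le2\varepsilon$. Their expected volume is at most $C\varepsilon^{(2d+2)N}$. If $\varepsilon$ is small, (5.6) holds and $\Lambda\le\varepsilon^{-1/(2d)}$, then their volume is at least $c\,\varepsilon^{(2d+1)N}$. Markov's inequality, applied to this volume and to $\Lambda^{2dN}$, proves (a).

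(b) Fix $r_3\in(r_2,r_0)$. The law of the real vector
$$
\big(\operatorname{Re}F(z),\ \operatorname{Re}\nabla F(z),\ |y|^{-1}\operatorname{Im}\nabla F(z)\big)
$$
does not depend on $x$. Its covariance is the Gram matrix in $L^2(S)$ of the functions
$$
\cosh(\omega\cdot y),\qquad i\omega_l\cosh(\omega\cdot y),\qquad-\omega_l\sinh(\omega\cdot y)/|y| .
$$
Write $y=te$ with $|e|=1$. These $2d+1$ functions extend continuously to $t=0$, and they are linearly independent for every $(t,e)$. By compactness, the vector has a uniformly bounded density for $0<|y|\le r_3$. Therefore
$$
\mathbb{P}\big[|F(z)|+|\nabla F(z)|\le2\varepsilon\big]\le C\varepsilon^{d+1}\min(1,\varepsilon/|y|)^d .
$$
For $q\in\mathbb{Z}^d$, the integral of this bound over $\{|x-q|\le\sqrt d+1,\ |y|\le r_3\}$ is $O(\varepsilon^{2d+1}\log(1/\varepsilon))$. Repeat the volume argument with Lipschitz threshold $\varepsilon^{-1/(4d)}$. The probability that $|F|+|\nabla F|\le\varepsilon$ somewhere in $\{|x-q|\le\sqrt d,\ |y|\le r_2\}$ is then $O(\varepsilon^{1/2}\log(1/\varepsilon))$. Take $\varepsilon=e^{\sqrt d-|q|}$ and apply the Borel–Cantelli lemma. ∎

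Now consider the smooth flow
$$
\dot z=-G(z)\,A_y^2\,\overline{\nabla G(z)}. \tag{5.7}
$$
Along it,
$$
\frac{d}{dt}|G|=-|G|\,|A_y\nabla G|^2=-|A_y\nabla G|\,|A_y^{-1}\dot z| .
$$
With $M=|G(z(0))|$, every forward trajectory thus satisfies
$$
|G(z(t))|\le M,\qquad\int|A_y\nabla G|\,|A_y^{-1}\dot z|\,dt\le M. \tag{5.8}
$$

**Lemma 5.4.** *Almost surely, every forward trajectory of (5.7) stays in a compact subset of $\Omega$.*

*Proof.* Given $r_1$, choose a maximal $r2^{-C(j+1)}$-separated subset of each set $\{|y|\ge r_1,\ 2^j\le R<2^{j+1}\}$, and let $\mathcal N$ be the union of these subsets. Because $\|A_y^{-1}\|\le R^C$, the sets $\{z+A_yw:|w|\le r\}$ with $z\in\mathcal N$ cover $\{|y|\ge r_1\}$. Moreover, $\sum_{z\in\mathcal N}R(z)^{-q}<\infty$ for some $q$ that does not depend on $r_1$.

Fix $N>q/\theta$ and take $r_1$ from Lemma 5.3(a). Almost surely, (5.6) with $\varepsilon=R(z)^{-\theta}$ holds for only finitely many $z\in\mathcal N$. Fix also $r_2\in(r_1,r_0)$, and assume the conclusion of Lemma 5.3(b).

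Suppose that a trajectory visits points $p$ with $R(p)$ arbitrarily large. There are two cases.

If $|\operatorname{Im}p|\le r_1$, the trajectory travels from outside the ball of radius $r_2-r_1$ around $p$ to its centre. On this ball $A_y$ is comparable to the identity. By (5.8), the ball contains a point at which $|G|+|\nabla G|\le CM$. At that point
$$
|F|+|\nabla F|\le CM(1+|x|)e^{-|x|^2/8}.
$$
For large $R(p)$ this contradicts Lemma 5.3(b).

Otherwise $p=z+A_yw$ for some $z\in\mathcal N$ and $|w|\le r$. For large $R(p)$ the trajectory starts outside the cell of $z$, so it crosses the shell $r\le|w|\le2r$. Divide this shell into $2N$ concentric shells of equal width and keep every second one. By (5.3) and (5.8), each of these $N$ shells contains a point at which $|G|+|A_y\nabla G|\le CNM$. By (5.5), these points satisfy (5.6) with $\varepsilon=R(z)^{-\theta}$ once $R(z)$ is large. This is again a contradiction. ∎

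**Proof of Theorem 4.2.** By Lemma 5.1, $Z$ is a complex manifold, and $\Sigma=\{\nabla G=0\}$ is discrete and disjoint from $Z$. By Lemma 5.4 and the formula for $d|G|/dt$, the limit set of each trajectory is a non-empty connected subset of $Z\cup\Sigma$. So each trajectory either converges to a point of $\Sigma$ or has a limit point in $Z$.

Near a point $q\in Z$ we have $|A_y\nabla G|\ge c$. By (5.8), a trajectory started at a point $z$ close enough to $q$ has length $O(|G(z)|)$. It therefore converges to a point in the same component of $Z$ as $q$. By continuity of the flow, the set of points attracted to a given component of $Z$ is open. These sets are non-empty and disjoint. Their union is $\Omega\setminus\mathcal W$, where $\mathcal W$ is the set of points attracted to $\Sigma$.

At $p\in\Sigma$ the linearisation of (5.7) is
$$
v\mapsto-G(p)A_y^2\,\overline{\nabla^2G(p)v}.
$$
This real-linear map is invertible, and it is self-adjoint for the inner product $\operatorname{Re}(A_y^{-1}v\cdot\overline{A_y^{-1}v'})$. It anticommutes with multiplication by $i$, so it has $d$ positive and $d$ negative eigenvalues. By the stable manifold theorem, $\mathcal W$ is a countable union of $C^1$ manifolds of real dimension $d$.

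Let $a,b\in\Omega\setminus\mathcal W$. The points $z$ for which $[a,z]$ or $[b,z]$ meets $\mathcal W$ lie in countably many $C^1$ images of manifolds of dimension $d+1$. They form a null set, because $d+1<2d$. As $\Omega$ is convex, $\Omega\setminus\mathcal W$ is connected. Hence $Z$ has at most one component. ∎

**Lemma 5.5.** *Almost surely, the only $f\in H$ that vanishes on $Z$ is $f=0$.*

*Proof.* Every $f\in H$ satisfies
$$
|f(z)|/K(y)^{1/2}\to0\quad\text{as }R(z)\to\infty. \tag{5.9}
$$
If $\hat f$ has compact support, this follows from (5.4) as $|y|\to r_0$, and from the Riemann–Lebesgue lemma when $y$ stays in a compact set. The general case follows by density and (5.1).

Exhaust $\Omega$ by increasing, relatively compact convex domains. Let $\pi_j$ be their harmonic measures from a point $z_0$. The real or the imaginary part of $F(z)$ has variance at least $K(y)/2$. Hence $\mathbb{E}\log^+(K^{1/2}/|F|)\le C$ uniformly in $z$. By Fatou's lemma, almost surely,
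$$
\liminf_{j\to\infty}\int\log^+\frac{K^{1/2}}{|F|}\,d\pi_j<\infty
$$
for all $z_0$ in a countable dense set.

If $f$ vanishes on $Z$, then $h=f/F$ is holomorphic by Lemma 5.1. Subharmonicity gives
$$
\log|h(z_0)|\le\int\log\frac{|f|}{K^{1/2}}\,d\pi_j+\int\log^+\frac{K^{1/2}}{|F|}\,d\pi_j .
$$
The first integral tends to $-\infty$ by (5.9). Thus $h$ vanishes on a dense set. ∎

**Proof of Theorem 4.1.** Let $\Pi$ be the conditional law of $F$ given $\mathcal D_\infty$, and let $k_\infty$ be its covariance. Local suprema of $F$ are square-integrable, so $k_\infty$ is almost surely continuous.

Conditioning a Gaussian vector on a convex set of positive probability does not increase the variance of any linear functional (Brascamp and Lieb, 1976, Thm. 5.1). Each value of $\mathcal D_n$ defines such a set. Martingale convergence therefore gives, almost surely,
$$
\sum_{i,j}a_ia_jk_\infty(t_i,t_j)\le\sum_{i,j}a_ia_jk(t_i,t_j),
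$$
first for rational $a_i,t_i$ and then for all of them by continuity. By the Cauchy–Schwarz inequality,
$$
\Big|\sum_ia_ik_\infty(t_i,x)\Big|^2\le k_\infty(x,x)\sum_{i,j}a_ia_jk(t_i,t_j).
$$
This means that $f=k_\infty(\cdot,x)$ belongs to $H$ for every $x$.

Let $p\in B$ be a zero of $F$. Since $\nabla F(p)\ne0$, inputs with both labels accumulate at $p$. Every continuous function with the observed labels vanishes at $p$, so $f(p)=0$.

On $\mathcal E$ such a zero $p$ exists. After relabelling coordinates, $Z$ is near $p$ the graph $z_d=\zeta(z')$ of a holomorphic function that is real for real $z'$. The function $f(z',\zeta(z'))$ vanishes for real $z'$, and hence identically. By Theorem 4.2, $f$ vanishes on all of $Z$. By Lemma 5.5, $f=0$.

Thus $k_\infty=0$ almost surely on $\mathcal E$. As $\mathcal E$ is determined by the labels, $F$ equals its conditional mean almost surely on $\mathcal E$. ∎

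### 5.4 Proofs for Section 4.2

Fix $x_*\notin\overline B$ and an open ball $B'\supset\overline B$ with $x_*\notin\overline{B'}$. Write $s(u)=(\operatorname{sign}u(x_i))_{i\ge1}$ for the labels of a function $u$. It suffices to show that, for every Borel set $\mathcal L$ of label sequences and for both signs,
$$
\mathbb{P}[s(F)\in\mathcal L]>0\quad\Longrightarrow\quad\mathbb{P}[s(F)\in\mathcal L,\ \pm F(x_*)>0]>0. \tag{5.10}
$$
Theorem 4.3 follows by taking for $\mathcal L$ the sets on which $p(x_*\mid\mathcal D_\infty)$ is zero or one.

The Cameron–Martin theorem does not apply to a shift that depends on $F$. The next lemma gets around this by recovering the labels from adaptive Gaussian observations.

**Lemma 5.6.** *Let $\eta\ge1$. Suppose that almost surely there is a function $f$ such that $f(x_*)\ne0$, $|f|\le C|F|^{d+3}$ on $B'$, and $Pf\in H$ for every real polynomial $P$. Then (5.10) holds.*

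*Proof.* Fix $\Lambda>0$ and put $\epsilon_j=(\sqrt d+1)\Lambda2^{-j}$. Consider the half-open dyadic cubes $Q$ of side $2^{-j}$, $j=j(Q)\ge0$, that meet $B'$, and fix $t_Q\in Q\cap B'$. Cubes of side one are *active*. For each active cube, observe
$$
Y_Q=F(t_Q)+4^{-j}\xi_Q,
$$
where the $\xi_Q$ are standard normal and independent of each other and of $F$. If $|Y_Q|\le\epsilon_j$, the children of $Q$ that meet $B'$ become active.

Let $\mathcal S$ be the set of continuous $u$ such that $|u-Y_Q|\le\epsilon_{j(Q)}$ on $Q\cap B'$ for every active $Q$. All members of $\mathcal S$ have the same signs and zeros in $B'$. Indeed, at each point they have the sign of $Y_Q$ for the last active cube containing it, and they vanish if there is no last one.

We have $F\in\mathcal S$ if $F$ is $\Lambda$-Lipschitz on $B'$ and $|\xi_Q|\le\Lambda2^{j(Q)}$ for all $Q$. The probability of this tends to one as $\Lambda\to\infty$. Choose $\Lambda$ so that the event $\{F\in\mathcal S,\ s(F)\in\mathcal L\}$ has positive probability.

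Order the observations by decreasing cube size. Let $\Pi_n$ be the law of $F$ given the first $n$ of them, and $\Pi$ its law given all of them. Almost surely $\Pi_n\to\Pi$ weakly on $C(\mathbb{R}^d)$. Each query depends only on earlier observations, so $\Pi_n$ is Gaussian. The relative entropy of its translate by $g\in H$ with respect to $\Pi_n$ is at most
$$
\frac12\|g\|_H^2+\frac12\sum_{Q\text{ active}}16^{j(Q)}g(t_Q)^2. \tag{5.11}
$$
Relative entropy is jointly lower semicontinuous under weak convergence. Hence, simultaneously for all $g$ that make (5.11) finite, the translate of $\Pi$ by $g$ is absolutely continuous with respect to $\Pi$.

If $F\in\mathcal S$, then $|F(t_Q)|\le2\epsilon_{j-1}$ for all active cubes with $j\ge1$. For $g=Pf$ the sum in (5.11) is then at most
$$
C\sum_j2^{dj}\,16^j\,2^{-2(d+3)j}<\infty .
$$

Suppose now that $\mathcal O=\{u:s(u)\in\mathcal L,\ u(x_*)<0\}$ has prior probability zero. For almost every outcome with $F\in\mathcal S$ and $s(F)\in\mathcal L$, we have $\Pi(\mathcal S)>0$ and $\Pi(\mathcal O)=0$. Moreover, by Lemma 5.1, $\Pi$-almost every $u$ is analytic with regular zeros. Fix such an outcome.

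For $\Pi$-almost every $u\in\mathcal S$, the ratio $F/u$ extends continuously to $B'$ and so is bounded on $B$. Hence for some $b>0$ the set
$$
\mathcal S_b=\{u\in\mathcal S:\ |f|\le b|u|\text{ on }B,\ |u(x_*)|\le b\}
$$
has positive $\Pi$-measure. Choose a polynomial with $|P|\le1/(2b)$ on $B$ and $P(x_*)f(x_*)<-b$. A multiple of a high even power of the distance to the centre of $B$ will do. Then $\mathcal S_b+Pf\subset\mathcal O$, and absolute continuity gives $\Pi(\mathcal O)>0$. This is a contradiction. The other sign is treated in the same way. ∎

**Lemma 5.7.** *Let $\eta=1$ and $L<0$. Almost surely there is a bounded holomorphic $g$ on $\Omega$ such that $W=e^{-z\cdot z-g}F$ satisfies*
$$
Pe^{-z\cdot z}W^\kappa\in H+iH
$$
*for all sufficiently large integers $\kappa$ and all polynomials $P$.*

*Proof.* We add one frequency band of $F$ at a time, and cancel its effect away from the zero set by a non-vanishing factor. Fix $0<\alpha<\min(1,-L/2)$ and set $\tau=\alpha/4$. At stage $j$ write
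$$
\lambda=2^j,\qquad\Omega_j=\{|y|<1+4/\lambda\},\qquad\varphi=\lambda(|y|^2-1)/4 .
$$
Note that $\varphi\le C$ on $\Omega_j$. Constants may depend on the sample but not on $j$.

*Step 1: frequency bands.* Write $F=\sum_{j\ge0}F_j$, where $F_0$ has spectrum in $|\omega|\le1$ and $F_j$ has spectrum in $\lambda/2<|\omega|\le\lambda$. Each $F_j$ is entire. For $|y|\le1+5/\lambda$, estimate (5.2) gives
$$
\mathbb{E}|F_j(z)|^2\le C\lambda^{\gamma+d}(1+\lambda|y|)^{-(d-1)/2}e^{-\lambda(1-|y|)}\le C\lambda^Le^{-\lambda(1-|y|)/2}\le C\lambda^Le^{\varphi}.
$$
For $q>d$, the sub-mean value inequality on balls of radius $1/\lambda$ yields
$$
\mathbb{E}\sup_{\Omega_j}\Big(\frac{|F_j|e^{-\varphi/2}}{1+|x|}\Big)^q\le C_q\lambda^{2d+qL/2}.
$$
Take $q$ large and apply the Borel–Cantelli lemma. Almost surely, $u_j=e^{-z\cdot z}F_j$ satisfies
$$
|u_j|\le C\lambda^{-\alpha}e^{\varphi/2-|x|^2/2}\quad\text{on }\Omega_j. \tag{5.12}
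$$
Let $U_j=u_0+\dots+u_j$. For $i<j$, Cauchy's estimates give $|\nabla u_i|\le C2^{i(1-\alpha)}$ on $\Omega_j$. Summing $2^{-i\alpha}\min(1,2^i|z-z'|)$ over $i$ shows that $U_{j-1}$ is bounded and $\alpha$-Hölder on $\Omega_j$, uniformly in $j$.

*Step 2: a holomorphic correction.* Let
$$
E_j=\{z\in\Omega_j:|U_{j-1}(z)|\le\lambda^{-\alpha\tau}\}.
$$
For large $j$, say $j>j_0$, the function $b=\log(1+u_j/U_{j-1})$ is holomorphic on $\Omega_j\setminus E_j$, and $|b|\le2\lambda^{\alpha\tau}|u_j|$ there. Choose a smooth $0\le\chi\le1$ that vanishes within distance $\lambda^{-\tau}$ of $E_j$, equals one beyond distance $2\lambda^{-\tau}$, and satisfies $|d\chi|\le C\lambda^\tau$. By (5.12), the form $\beta=\bar\partial(\chi b)=b\,\bar\partial\chi$ satisfies
$$
|\beta|\le C\lambda^{-\alpha/2}e^{\varphi/2-|x|^2/2}.
$$

We use Hörmander's estimate (Hörmander, 1990, Lemma 4.4.1). On a convex domain, let $\varphi$ be a smooth weight with complex Hessian at least $\mu I$, where $\mu>0$, and let $\beta\in L^2(e^{-\varphi})$ be a $\bar\partial$-closed $(0,1)$-form. Then $\bar\partial w=\beta$ has a solution orthogonal to the holomorphic functions in $L^2(e^{-\varphi})$, and this solution satisfies
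$$
\int|w|^2e^{-\varphi}\le\frac2\mu\int|\beta|^2e^{-\varphi}.
$$
Let $w$ be this solution on $\Omega_j$, where $\mu=\lambda/8$. Then $v_j=\chi b-w$ is holomorphic.

To localise the estimate at $z_0\in\Omega_{j+1}$, put $\psi=-c_0(1+\lambda|z-z_0|^2)^{1/2}$ for a small $c_0>0$. Then $|\bar\partial\psi|^2\le c_0^2\lambda$, and $\varphi+\psi$ has complex Hessian at least $(\lambda/16)I$. Since $\psi\le0$, the function $we^\psi$ lies in $L^2(e^{-\varphi-\psi})$ and is orthogonal to the holomorphic functions in that space. Hörmander's estimate gives
$$
\int|w|^2e^{\psi-\varphi}\le\frac{32}\lambda\int|\beta+w\bar\partial\psi|^2e^{\psi-\varphi}.
$$
For small $c_0$, the term with $w\bar\partial\psi$ is absorbed into the left side. Let $D$ be the distance from $z_0$ to the support of $d\chi$. Since $\int_{\mathbb{C}^d}e^{\psi/2}=C\lambda^{-d}$, we obtain
$$
\int|w|^2e^{\psi-\varphi}\le C\lambda^{-d-1-\alpha}e^{-cD\sqrt\lambda}. \tag{5.13}
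$$

Choose real orthonormal coordinates in which $\operatorname{Im}z_0$ lies along the first axis. Let $\Delta$ be the polydisc centred at $z_0$ with radii $c/\lambda,c/\sqrt\lambda,\dots,c/\sqrt\lambda$. For small $c$ it lies in $\Omega_j$. Its volume is comparable to $\lambda^{-d-1}$, and $e^{\psi-\varphi}$ is bounded below on it. By (5.13), the mean of $|w|^2$ over $\Delta$ is at most $C\lambda^{-\alpha}e^{-cD\sqrt\lambda}$.

Apply the sub-mean value inequality to $v_j$, and also to $w=b-v_j$ when $\chi=1$ on $\Delta$. Since $\tau<1/4$, this gives, on $\Omega_{j+1}$,
$$
|v_j|\le C\lambda^{-\alpha/2},\qquad\text{and}\qquad|b-v_j|\le Ce^{-c\lambda^{1/4}}\ \text{ where }\operatorname{dist}(\cdot,E_j)\ge3\lambda^{-\tau}. \tag{5.14}
$$

*Step 3: summation.* By (5.14), $g=\sum_{j>j_0}v_j$ is bounded and holomorphic on $\Omega$. The functions
$$
W_j=U_j\exp\Big(-\sum_{j_0<i\le j}v_i\Big)
$$
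are bounded on $\Omega_{j+1}$, uniformly in $j$, and they converge to $W$ on $\Omega$.

At distance at least $3\lambda^{-\tau}$ from $E_j$ we have $W_j=W_{j-1}e^{b-v_j}$, and (5.14) applies. At all other points of $\Omega_{j+1}$, Hölder continuity and (5.12) give $|W_j|+|W_{j-1}|\le C\lambda^{-\alpha\tau}$. In both cases,
$$
|W_j^\kappa-W_{j-1}^\kappa|\le C_\kappa\lambda^{-\kappa\alpha\tau}.
$$
Let $h_j=Pe^{-z\cdot z}(W_j^\kappa-W_{j-1}^\kappa)$. Shifting the contour in the Fourier integral gives $|\hat h_j(\omega)|\le C\lambda^{-\kappa\alpha\tau}e^{-(1+1/\lambda)|\omega|}$. Hence
$$
\int|\hat h_j|^2/S\le C\lambda^{d+|\gamma|-2\kappa\alpha\tau}.
$$
If $2\kappa\alpha\tau>d+|\gamma|$, the series $\sum_jh_j$ converges in $H+iH$. The same contour shift shows that $Pe^{-z\cdot z}W_{j_0}^\kappa\in H+iH$. Their sum is $Pe^{-z\cdot z}W^\kappa$. ∎

**Proof of Theorem 4.3.** If $\eta<1$, then $H$ contains bump functions of arbitrarily small support. This is because, for every $\tau\in(\eta,1)$, there are bumps with Fourier transform $O(e^{-c|\omega|^\tau})$; see Karvonen and Oates (2026, proof of Thm. 4.4). Shifting $F$ by large multiples of a bump at $x_*$ that vanishes on $B$ proves (5.10).

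If $d=1$ and $\eta\ge1$, then $F$ has finitely many zeros $t_1,\dots,t_m$ in $\overline{B'}$, all of them simple. Apply Lemma 5.6 with $f(t)=e^{-t^2/8}\prod_j(t-t_j)^4$.

If $\eta=1$ and $L<0$, take $W$ and a large $\kappa\ge d+3$ from Lemma 5.7. Almost surely $W(x_*)\ne0$. Apply Lemma 5.6 with
$$
f(t)=e^{-|t|^2}\operatorname{Re}\big(W(t)^\kappa/W(x_*)^\kappa\big).
$$
This completes the proof. ∎

## References

V. Beffara and D. Gayet. Percolation of random nodal lines. *Publications Mathématiques de l'IHÉS*, 126, 2017.

B. Berndtsson and P. Charpentier. A Sobolev mapping property of the Bergman kernel. *Mathematische Zeitschrift*, 235, 2000.

R. Bott. On a theorem of Lefschetz. *Michigan Mathematical Journal*, 6, 1959.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 1976.

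S. A. Broughton. Milnor numbers and the topology of polynomial hypersurfaces. *Inventiones Mathematicae*, 92, 1988.

S. R. Curtis, A. V. Oppenheim and J. S. Lim. Reconstruction of two-dimensional signals from threshold crossings. In *Proceedings of ICASSP*, 1985.

S. R. Curtis, S. Shitz and A. V. Oppenheim. Reconstruction of nonperiodic two-dimensional signals from zero crossings. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 35(6), 1987.

H. Delin. Pointwise estimates for the weighted Bergman projection kernel in $\mathbb{C}^n$, using a weighted $L^2$ estimate for the $\bar\partial$ equation. *Annales de l'Institut Fourier*, 48, 1998.

L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, 3rd edition, 1990.

T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

R. Lyons and A. Zhai. Zero sets for spaces of analytic functions. *Annales de l'Institut Fourier*, 68, 2018.

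F. Nazarov, M. Sodin and A. Volberg. Transportation to random zeroes by the gradient flow. *Geometric and Functional Analysis*, 17, 2007.

F. Severo. Uniqueness of unbounded component for level sets of smooth Gaussian fields. arXiv:2208.04340, 2022.

B. A. Taylor and D. L. Williams. Zeros of Lipschitz functions analytic in the unit disc. *Michigan Mathematical Journal*, 18, 1971.
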